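\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\newcommand{\Pcal}{\mathcal P}
\newcommand{\Ccal}{\mathcal C}
\newcommand{\Ecal}{\mathcal E}
\newcommand{\Gcal}{\mathcal G}
\newcommand{\Ncal}{\mathcal N}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\bm 1}
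\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\vhat}{\widehat v}
\newcommand{\Ghat}{\widehat G}
\newcommand{\eps}{\varepsilon}

\title{\bfseries Sparsity of Randomly Reweighted NPMLEs\\
by Integration by Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The randomly reweighted nonparametric maximum likelihood estimator (NPMLE) of a Gaussian location mixture maximizes a log-likelihood whose terms carry independent Gamma weights. Jiang (2026) proved that, over a compact parameter set in $\RR^d$ and with high probability, this estimator is unique, has polylogarithmically many atoms, almost maximizes the ordinary likelihood, and has nearly parametric Hellinger loss. We give a short, self-contained proof of the whole theorem. Sparsity comes from one integration by parts. We exhibit a vector field on the space of weights that is uniformly tiny, has nonnegative divergence, and has divergence bounded below wherever the estimator has too many atoms. No localization, change of variables or determinant estimate is involved. The argument also removes the additive $\log n$ from the support bound, leaving $O\{(\log n/\log\log n)^d\}$, and proves this bound for weights that do not concentrate, including those of the Bayesian bootstrap.
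\end{abstract}

\section{Introduction}\label{sec:intro}

Let $K\subset\RR^d$ be compact, let $\Pcal(K)$ be the set of Borel probability measures on $K$, and let $\phi_d$ be the standard Gaussian density. Each $G\in\Pcal(K)$ defines a location mixture
\[
 f_G(x)=\int\phi_d(x-\theta)\,dG(\theta).
\]
Given a sample $X_1,\ldots,X_n$ from one of these densities, a nonparametric maximum likelihood estimator \citep[NPMLE;][]{kw1956} is a measure $\Ghat_0\in\Pcal(K)$ that maximizes $\sum_i\log f_G(X_i)$. Nothing in this definition limits the number of atoms, and convex geometry only provides a maximizer with at most $n$ of them \citep{lindsay1983}.

For random data much more is true. In one dimension, \citet{pw2020} obtained $O(\log n)$ atoms under sub-Gaussian mixing. In higher dimensions, the unconstrained NPMLE is finitely supported \citep{wang2026a} and is unique for almost every dataset \citep{wang2026b}. \citet{jiang2026} obtained a polylogarithmic support bound in every dimension after multiplying the terms of the log-likelihood by independent Gamma weights close to one. The main theorem of that paper also gives uniqueness, closeness to the ordinary NPMLE and a Hellinger rate, for arbitrary compact $K$ and with failure probability $O(n^{-b})$ for every $b$. Subsequently, \citet{hsw2026} showed by complex-analytic methods that the ordinary NPMLE over a cube has $O_{\PP}\{(\log n/\log\log n)^d\}$ atoms. Their result concerns a different estimator and has a weaker probability bound, so it does not contain Jiang's theorem. We know of no proof of that theorem other than the original one.

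This paper gives a simpler proof. The new part is the support bound. We start, as Jiang does, from two facts. The possible vectors of fitted values lie within a tiny distance $\eta$ of a subspace of polylogarithmic dimension $r$, and the fit responds to the weights in every direction obtained by shifting mass among its atoms. Jiang turns these facts into an exponential moment bound for the number of atoms. This requires localizing the fit, constructing an injective nonlinear transformation of the weights, bounding its Jacobian determinant, comparing Gamma densities and applying the area formula.

We show that a first moment suffices, provided it is taken in the directions \emph{orthogonal} to the subspace. With more than $r+1$ atoms, mass can be shifted so that the fit moves in such a direction. The orthogonal component of the fit then has a derivative that is not small. But this component never exceeds $\eta$, and convexity gives the relevant derivative a sign, so there can be no cancellation. Integration by parts shows that the event has probability at most $\sqrt\eta$ times a fixed power of $n$ (Theorem~\ref{thm:divergence}). For the Gaussian kernel, $\eta$ can be any inverse power of $n$ at the cost of a constant factor in $r$. Reading the divergence of a fit as a dimension, and computing its mean by parts, is the degrees-of-freedom method of \citet{stein1981} and \citet{mw2000}. What we add is its application to the negligible component of the fit, where it yields a small probability in place of a bound on an expected dimension.

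The other parts of the proof are shortened with known ideas. For uniqueness we use the differentiability argument of \citet{wang2026b}, modified so that it needs no finite-support theorem. This dispenses with Jiang's analysis of extreme optimizers and with the dimension count for analytic incidence sets. Closeness to the ordinary NPMLE is read off from two first-order conditions. The Hellinger rate follows from the usual likelihood-ratio union bound \citep{wongshen1995}, arranged as in \citet{zhang2009} and \citet{sg2020}. Its net comes from the same Taylor polynomials that give the subspace, so no moment matching is needed.

Section~\ref{sec:model} states the theorem. Section~\ref{sec:divergence} treats general positive kernels, Section~\ref{sec:gaussian} collects the three facts that are specific to Gaussian mixtures, and Section~\ref{sec:discussion} comments on the scope of the method. The appendices contain complete proofs, none of which invokes a result on NPMLEs.

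\paragraph{Notation.}
Products, quotients and logarithms of vectors are taken coordinate by coordinate, and $\one$ is the vector of ones. We write $\norm{\cdot}$ for the Euclidean norm, $\norm{\cdot}_\infty$ for the maximum norm, and $B(0,S)$ for the closed ball of radius $S$ about the origin. For densities $f$ and $g$, put $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$.

\section{Model, estimator, and main results}\label{sec:model}

\subsection{The model and the reweighted NPMLE}

\begin{assumption}\label{ass:model}
The dimension $d\ge1$ and the nonempty compact set $K\subset B(0,S)\subset\RR^d$ do not depend on $n$. The observations $X_1,\ldots,X_n$ are independent with density $f_{G^*}$ for some $G^*\in\Pcal(K)$.
\end{assumption}

Let $W_1,\ldots,W_n$ be Gamma variables with shape and rate $\alpha$, independent of each other and of the data. With $L_n(G)=\sum_i\log f_G(X_i)$, the ordinary and reweighted NPMLEs are
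\[
 \Ghat_0\in\argmax_{G\in\Pcal(K)}L_n(G),
 \qquad
 \Ghat_W\in\argmax_{G\in\Pcal(K)}\sum_{i=1}^nW_i\log f_G(X_i).
\]
Both exist by weak compactness of $\Pcal(K)$. In each problem, strict concavity of the logarithm forces all maximizers to share the fitted vector $(f_G(X_i))_{i\le n}$. Hence the choice of $\Ghat_0$ does not affect
\[
 \Delta L_n(G)=L_n(\Ghat_0)-L_n(G),
 \qquad
 D_n(G)=\sum_{i=1}^n\bigl\{\log f_G(X_i)-\log f_{\Ghat_0}(X_i)\bigr\}^2 .
\]

\subsection{The sparsity and accuracy theorem}

For $n\ge3$, set
\[
 r_n=\left(\frac{\log n}{\log\log n}\right)^d,
 \qquad \bar r_n=r_n+\log n,
 \qquad \alpha_n=\bar r_n\log n .
\]
The following is Theorem~1 of \citet{jiang2026}, except that part (i) has $r_n$ where the original has the larger $\bar r_n$.

\begin{theorem}[Main theorem]\label{thm:main}
Let Assumption~\ref{ass:model} hold, take $\alpha=\alpha_n$, and fix $b>0$. There are $C_b$ and $n_0$, determined by $d$, $S$ and $b$, such that for all $n\ge n_0$ and all $G^*\in\Pcal(K)$ the following statements hold together with probability at least $1-C_bn^{-b}$.
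\begin{enumerate}[label=\textup{(\roman*)}]
\item There is exactly one reweighted NPMLE, and $\#\supp(\Ghat_W)\le C_br_n$.
\item $\max_i\abs{W_i-1}\le C_b/\sqrt{\bar r_n}$.
\item $\Delta L_n(\Ghat_W)\le C_b/\log n$ and $D_n(\Ghat_W)\le C_b/\log n$.
\item $\displaystyle H^2(f_{\Ghat_W},f_{G^*})\le C_b\frac{(\log n)^{d+1}}{n(\log\log n)^d}$.
\end{enumerate}
\end{theorem}

Our proof of (i) never uses the closeness of the weights to one, so it covers a wide range of $\alpha$.

\begin{corollary}[Other concentrations]\label{cor:alpha}
Let Assumption~\ref{ass:model} hold, fix $b,L>0$, and allow $C_b$ and $n_0$ to depend on $L$. Part \textup{(i)} of Theorem~\ref{thm:main} remains true for every $\alpha\in[1,n^L]$. If $\alpha_n\le\alpha\le n^L$, all four parts remain true, with the bounds in \textup{(ii)} and \textup{(iii)} replaced by $C_b\sqrt{(\log n)/\alpha}$ and $C_b\bar r_n/\alpha$.
\end{corollary}

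This contains Corollary~1 of \citet{jiang2026} on polynomially small perturbations. It also gives sparsity at $\alpha=1$, the Bayesian bootstrap of \citet{rubin1981}, which is outside the range of the original argument.

Part (i) of Theorem~\ref{thm:main} follows from Lemma~\ref{lem:atoms}, Theorem~\ref{thm:divergence} and Proposition~\ref{prop:unique}. Parts (ii) and (iii) follow from a Chernoff bound and Proposition~\ref{prop:stability}, and part (iv) from Proposition~\ref{prop:hellinger}. The only approximation result needed is Proposition~\ref{prop:taylor}.

\section{A divergence bound on the number of atoms}\label{sec:divergence}

In this section the data are fixed and the kernel need not be Gaussian.

\subsection{Weighted fits and exceptional weights}

Let $\kappa\ge1$ and let $A:K\to[1/\kappa,\kappa]^n$ be continuous. The set
\[
 \Ccal=\Bigl\{\int A\,dG:\ G\in\Pcal(K)\Bigr\}\subset[1/\kappa,\kappa]^n
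\]
is compact and convex. For $w\in(0,\infty)^n$, the \emph{weighted fit} $\vhat(w)$ is the unique maximizer of $w^\top\log v$ over $v\in\Ccal$. By concavity, it is characterized among the points $v\in\Ccal$ by the first-order condition
\begin{equation}\label{eq:foc}
 v=\vhat(w)
 \quad\Longleftrightarrow\quad
 (w/v)^\top(y-v)\le0\ \text{ for all }y\in\Ccal .
\end{equation}
We call $G\in\Pcal(K)$ an \emph{optimizer} for $w$ if $\int A\,dG=\vhat(w)$. Throughout the section, $P$ is an orthogonal projection of rank at most $r$, $Q=I-P$, and
\begin{equation}\label{eq:thin}
 \norm{Qv}\le\eta\qquad\text{for all }v\in\Ccal .
\end{equation}

\begin{definition}[Exceptional weights]
Let $\Ecal$ be the set of $w\in(0,\infty)^n$ for which there is a vector $q\ne0$ such that $Pq=0$ and both points $\vhat(w)\pm q$ belong to $\Ccal$.
\end{definition}

Counting linear equations relates this set to the number of atoms.

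\begin{lemma}[Large supports are exceptional]\label{lem:atoms}
If $w\notin\Ecal$ and the optimizer for $w$ is unique, then its support has at most $r+1$ points.
\end{lemma}

\subsection{Exceptional weights are rare}

\begin{theorem}[Divergence bound]\label{thm:divergence}
If $W_1,\ldots,W_n$ are independent Gamma variables with shape and rate $\alpha\ge1$, then
\[
 \PP(W\in\Ecal)\le2n\sqrt{\alpha\kappa^3\eta}.
\]
\end{theorem}

The proof uses the vector field
\begin{equation}\label{eq:field}
 V(w)=\vhat(w)\,\{Q\vhat(w)+\eta\one\}.
\end{equation}
To see why, suppose for a moment that $\vhat$ were the Euclidean projection onto a polytope. Its derivative would, almost everywhere, be the orthogonal projection onto the directions of the face containing $\vhat(w)$. The divergence of the tiny field $Q\vhat$ would then be nonnegative, and at least one whenever that face has a direction in $\ker P$. For the logarithmic objective, the derivative of $\vhat$ becomes symmetric only after multiplication by $\diag(\vhat)$, which accounts for the first factor in \eqref{eq:field}. The shift by $\eta\one$ makes the extra term from the product rule nonnegative.

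\subsection{Stability of the fit}

Part (iii) of Theorem~\ref{thm:main} rests on a deterministic estimate. It plays the role of Jiang's radial localization lemma, but is not needed for sparsity.

\begin{proposition}[Stability]\label{prop:stability}
Suppose that $\vhat(\one)=\one$, and let $0<\delta\le1/8$ satisfy $\sqrt n\,\eta\le\delta^2$. If $\norm{w-\one}_\infty\le1/2$ and $\norm{P(w-\one)}\le\delta$, then
\[
 -\one^\top\log\vhat(w)\le21\delta^2,
 \qquad
 \norm{\log\vhat(w)}^2\le64\delta^2 .
\]
\end{proposition}

\section{Gaussian mixtures: approximation, uniqueness and accuracy}\label{sec:gaussian}

It is convenient to remove the Gaussian factor and work with
\[
 M_G(y)=\frac{f_G(y)}{\phi_d(y)}=\int e^{y^\top\theta-\norm{\theta}^2/2}\,dG(\theta).
\]

\subsection{Polynomial approximation}

As in \citet{jiang2026}, the low-dimensional subspace is obtained by truncating the exponential series.

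\begin{proposition}[Taylor approximation]\label{prop:taylor}
Fix $a\ge2$ and $C_0>0$, and put $T=C_0\sqrt{\log n}$. For all $n$ beyond a threshold depending on $a$, $C_0$ and $S$, there is a linear space $\Pi$ of polynomials, of dimension $r\le(5a)^dr_n$, with the following property. For each $G\in\Pcal(K)$ there is $p_G\in\Pi$ such that
\[
 n^{-1/2}\le M_G\le n^{1/2}
 \quad\text{and}\quad
 \abs{M_G-p_G}\le n^{-a}
 \qquad\text{on }B(0,T).
\]
\end{proposition}

Given data $x_1,\ldots,x_n\in B(0,T)$, take $A_i(\theta)=\phi_d(x_i-\theta)/f_{\Ghat_0}(x_i)$, so that $\int A_i\,dG=M_G(x_i)/M_{\Ghat_0}(x_i)$. Let $P$ be the orthogonal projection onto
\[
 \bigl\{\bigl(p(x_i)/M_{\Ghat_0}(x_i)\bigr)_{i\le n}:\ p\in\Pi\bigr\}.
\]
Each point of $\Ccal$ differs from a point of this subspace by at most $n^{1/2-a}$ in every coordinate. We are therefore in the setting of Section~\ref{sec:divergence}, with
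\begin{equation}\label{eq:dictionary}
 \kappa=n,\qquad \eta=n^{1-a},\qquad \vhat(\one)=\one .
\end{equation}
The optimizers for $W$ are exactly the reweighted NPMLEs, and
\begin{equation}\label{eq:gap}
 \Delta L_n(\Ghat_W)=-\one^\top\log\vhat(W),
 \qquad
 D_n(\Ghat_W)=\norm{\log\vhat(W)}^2 .
\end{equation}

\subsection{Almost-sure uniqueness}

\begin{proposition}[Uniqueness]\label{prop:unique}
For Lebesgue-almost every $(x,w)\in(\RR^d)^n\times(0,\infty)^n$, the function $G\mapsto\sum_iw_i\log f_G(x_i)$ has exactly one maximizer in $\Pcal(K)$.
\end{proposition}

The mechanism is due to \citet{wang2026b}. Where the optimal value is differentiable in the data, a perturbation of a maximizer that preserves the fitted vector still does so after multiplication by a coordinate of $\theta$. Wang, working without weights or constraints, concludes by means of finite support and a minimal linear dependence; \citet{hsw2026} remark that the result extends to the constrained problem. We instead iterate the multiplication and use the density of polynomials, which requires no information about the support.

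\subsection{The Hellinger loss}

\begin{proposition}[Near-maximizers are accurate]\label{prop:hellinger}
Let Assumption~\ref{ass:model} hold, let $n\ge9$, $T$ and $r$ be as in Proposition~\ref{prop:taylor}, and let $b>0$. Outside an event of probability at most $e\,n^{-b}$, if $\max_i\norm{X_i}\le T$, then every $G\in\Pcal(K)$ with $L_n(G)\ge L_n(G^*)-1$ satisfies
\begin{equation}\label{eq:hellinger}
 H^2(f_G,f_{G^*})\le\frac{2(4r+b)\log n}{n}.
\end{equation}
\end{proposition}

Following \citet{zhang2009} and \citet{sg2020}, we pick the net among the mixtures that violate the conclusion. It then only has to approximate likelihoods on $B(0,T)$, and no approximation in Hellinger distance is required.

\section{Discussion}\label{sec:discussion}

Theorem~\ref{thm:divergence} does not supersede the abstract effective-dimension theorem of \citet{jiang2026}. That result gives an exponential tail for the number of atoms under a milder condition on $\eta$, and it does not involve $\kappa$. Our bound is useful when $\eta$ is a sufficiently small inverse power of $n$. For Gaussian mixtures this costs only a constant factor in $r$, so nothing in Theorem~\ref{thm:main} is lost.

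The bound in Theorem~\ref{thm:divergence} grows with $\alpha$, and it gives no information about the ordinary NPMLE, which corresponds to $\alpha=\infty$. For that estimator we refer to \citet{hsw2026}. We have also not tried to improve the logarithmic factor in part (iv); \citet{wangli2026} obtain expected squared Hellinger loss $O\{(\log n)^d/n\}$ for the ordinary NPMLE through a finer entropy calculation.

\appendix

\section{Proofs of the main theorem and its corollary}\label{app:main}

The appendices use three textbook facts beyond calculus and basic probability. A locally Lipschitz map on an open subset of Euclidean space is differentiable almost everywhere \citep[Rademacher's theorem;][Chapter~3]{eg2015}. Polynomials are uniformly dense in the continuous functions on $K$ (Weierstrass's theorem). In a normed space of dimension at most $r$, every subset of a ball of radius $R$ contains an $\eps$-net of itself with at most $(1+2R/\eps)^r$ points (the volume bound).

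\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Apply Proposition~\ref{prop:taylor} with $a=2b+7$ and $C_0=S+2\sqrt{b+1}$. Below, $n$ exceeds a threshold depending only on $d$, $S$ and $b$; in particular $1\le\alpha\le n$.

\emph{Step 1: the data.}
We can write $X_i=\Theta_i+Z_i$ with $\norm{\Theta_i}\le S$ and $Z_i$ standard Gaussian. Since $\EE e^{\norm{Z_i}^2/4}=2^{d/2}$, Markov's inequality and a union bound give $\max_i\norm{X_i}\le T$ except with probability $2^{d/2}n^{-b}$. In Steps 2 and 3 we condition on such data and use \eqref{eq:dictionary}.\footnote{The conditional bounds can be integrated over the data because the conclusions are measurable. By compactness, the fitted vector is continuous in $(x,w)$, and the set of $(x,w)$ admitting a maximizer with at most $r+1$ atoms is closed.}

\emph{Step 2: part \textup{(i)}.}
The pair $(X,W)$ has a density, so $\Ghat_W$ is almost surely unique by Proposition~\ref{prop:unique}. Theorem~\ref{thm:divergence} gives
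\[
 \PP(W\in\Ecal\mid X)\le2n\sqrt{\alpha n^{4-a}}\le2n^{-b}.
\]
When $W\notin\Ecal$, Lemma~\ref{lem:atoms} bounds the number of atoms by $r+1\le C_br_n$.

\emph{Step 3: parts \textup{(ii)} and \textup{(iii)}.}
Put
\[
 t=2\sqrt{\frac{(b+1)\log n}{\alpha}},
 \qquad
 \delta=4\sqrt{\frac{2r+b\log n}{\alpha}} .
\]
Then $t\le C_b/\sqrt{\bar r_n}$ and $\delta^2\le C_b\bar r_n/\alpha=C_b/\log n$, so $t\le1/2$ and $\delta\le1/8$. Also $\sqrt n\,\eta=n^{3/2-a}\le1/\alpha\le\delta^2$. By Lemma~\ref{lem:gamma} below, $\norm{W-\one}_\infty\le t$ and $\norm{P(W-\one)}\le\delta$ except with conditional probability $3n^{-b}$. The first inequality gives (ii), and Proposition~\ref{prop:stability} with \eqref{eq:gap} gives (iii).

\emph{Step 4: part \textup{(iv)}.}
On the event of Step 3,
\[
 L_n(\Ghat_W)\ge L_n(\Ghat_0)-21\delta^2\ge L_n(G^*)-1 .
\]
Proposition~\ref{prop:hellinger} now gives (iv), since $r\le(5a)^dr_n$. The four steps fail with total probability at most $(2^{d/2}+5+e)n^{-b}$.
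\end{proof}

\subsection{Proof of Corollary~\ref{cor:alpha}}

\begin{proof}
Repeat the proof with $a=2b+6+L$. Step 2 needs only $1\le\alpha\le n^L$. If also $\alpha\ge\alpha_n$, the inequalities $t\le1/2$, $\delta\le1/8$ and $n^{3/2-a}\le1/\alpha\le\delta^2$ still hold. Steps 3 and 4 then give (ii) with the bound $t$, (iii) with the bound $64\delta^2\le C_b\bar r_n/\alpha$, and (iv).
\end{proof}

\subsection{Gamma tails}

The following standard Chernoff estimates are the ones used by \citet{jiang2026}.

\begin{lemma}[Concentration of the weights]\label{lem:gamma}
Let $\xi=W-\one$, and let $P$ be a fixed orthogonal projection of rank at most $r$. For $0<t\le1$,
\[
 \PP(\norm{\xi}_\infty>t)\le2ne^{-\alpha t^2/4},
 \qquad
 \PP(\norm{P\xi}>2t)\le5^re^{-\alpha t^2/4}.
\]
\end{lemma}

\begin{proof}
For $\abs s\le\alpha/2$ we have $\log\EE e^{s\xi_i}=-s-\alpha\log(1-s/\alpha)\le s^2/\alpha$. Hence $\EE e^{su^\top\xi}\le e^{s^2/\alpha}$ for every unit vector $u$, and the choice $s=\alpha t/2$ gives $\PP(u^\top\xi>t)\le e^{-\alpha t^2/4}$. For the first claim, sum over the $2n$ signed coordinate vectors. For the second, sum over a $\frac12$-net of the unit sphere in the range of $P$ with at most $5^r$ points, and note that $\norm{P\xi}\le2\max_uu^\top\xi$ over this net.
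\end{proof}

\section{Proofs for general positive kernels}\label{app:divergence}

\subsection{Proof of Lemma~\ref{lem:atoms}}

\begin{proof}
Suppose that the optimizer $G$ has at least $r+2$ support points. Then $K$ contains disjoint Borel sets $U_1,\ldots,U_{r+2}$ of positive $G$-measure. For $g=\sum_jc_j1_{U_j}$, the conditions
\[
 \int g\,dG=0,\qquad P\int gA\,dG=0
\]
amount to at most $r+1$ homogeneous linear equations in $r+2$ unknowns. Choose a nonzero solution with $\abs g\le1$, and put $q=\int gA\,dG$. The probability measures $(1\pm g)\,dG$ differ from $G$ and integrate $A$ to $\vhat(w)\pm q$. Since $G$ is the only optimizer, $q\ne0$. Thus $w\in\Ecal$.
\end{proof}

\subsection{Proof of the divergence bound}

\begin{proof}[Proof of Theorem~\ref{thm:divergence}]
\emph{Step 1: the derivative of the fit.}
This step is standard, and also appears in \citet{jiang2026}. Let $v=\vhat(w)$ and $v'=\vhat(w')$. Adding their first-order conditions gives $(w'/v'-w/v)^\top(v'-v)\ge0$, that is,
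\[
 \sum_i\frac{w_i(v_i'-v_i)^2}{v_iv_i'}
 \le\sum_i\frac{(w_i'-w_i)(v_i'-v_i)}{v_i'} .
\]
All coordinates of $v$ and $v'$ lie in $[1/\kappa,\kappa]$, so
\begin{equation}\label{eq:lipschitz}
 \norm{\vhat(w')-\vhat(w)}\le\frac{\kappa^3}{\min_iw_i}\norm{w'-w}.
\end{equation}
Thus $\vhat$ is locally Lipschitz and differentiable almost everywhere. Its continuity also shows that $\Ecal$ is Borel, since requiring $\norm q\ge1/j$ in the definition gives a relatively closed set for each $j$.

The convex function $\Psi(w)=\max_{y\in\Ccal}w^\top\log y$ satisfies
\[
 h^\top\log\vhat(w)\le\Psi(w+h)-\Psi(w)\le h^\top\log\vhat(w+h),
\]
so $\nabla\Psi=\log\vhat$. In Steps 2 and 3, fix a point $w$ at which $\vhat$ is differentiable, and write $v=\vhat(w)$ and $J=(\partial_j\vhat_i(w))_{ij}$. The matrix
\[
 \Sigma=J\diag(v)=\diag(v)\,\nabla^2\Psi(w)\,\diag(v)
\]
is symmetric and positive semidefinite, because the Hessian of a convex function is.

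\emph{Step 2: the divergence is nonnegative.}
By \eqref{eq:thin}, the coordinates of $Qv+\eta\one$ lie in $[0,2\eta]$. Also $J_{ii}=\Sigma_{ii}/v_i\ge0$ and $J_{ji}v_i=\Sigma_{ji}$. The product rule applied to \eqref{eq:field} gives
\begin{equation}\label{eq:div}
 \dv V(w)=\sum_iJ_{ii}\{(Qv)_i+\eta\}+\sum_{i,j}Q_{ij}J_{ji}v_i
 \ \ge\ \tr(Q\Sigma)\ \ge\ 0 .
\end{equation}

\emph{Step 3: the divergence is bounded below on $\Ecal$.}
Suppose that $q\ne0$, $Pq=0$ and $v\pm q\in\Ccal$. Put $\lambda=w/v$. Taking $y=v\pm q$ in \eqref{eq:foc} shows that $\lambda^\top q=0$. Hence, for $\abs s\le1$, the point $v+sq\in\Ccal$ satisfies $\lambda^\top\{y-(v+sq)\}\le0$ for all $y\in\Ccal$. This is the first-order condition for the weights $\lambda(v+sq)=w+s\lambda q$, so
\[
 \vhat(w+s\lambda q)=v+sq .
\]
Differentiating at $s=0$ gives $J(\lambda q)=q$, that is, $\Sigma z=q$ with $z=wq/v^2$. By the Cauchy--Schwarz inequality for $\Sigma$,
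\[
 \norm q^4=(q^\top\Sigma z)^2
 \le(q^\top\Sigma q)(z^\top\Sigma z)
 =(q^\top\Sigma q)\sum_i\frac{w_iq_i^2}{v_i^2}
 \le(q^\top\Sigma q)\,\kappa^2\norm w_\infty\norm q^2 .
\]
Since $q$ lies in the range of $Q$, we have $\tr(Q\Sigma)\ge q^\top\Sigma q/\norm q^2$. Together with \eqref{eq:div}, this proves
\begin{equation}\label{eq:key}
 \dv V(w)\ge\frac{1_{\Ecal}(w)}{\kappa^2\norm w_\infty}
 \qquad\text{for almost every }w .
\end{equation}

\emph{Step 4: integration by parts.}
First let $\alpha>1$. The density $\gamma$ of $W_1$ vanishes at $0$ and $\infty$, and $\EE W_1^{-1}=\alpha/(\alpha-1)$, so
\[
 \int_0^\infty\abs{\gamma'}=\EE\Bigl|\frac{\alpha-1}{W_1}-\alpha\Bigr|\le2\alpha .
\]
Each $V_i$ is locally Lipschitz and takes values in $[0,2\kappa\eta]$. By \eqref{eq:lipschitz}, $\abs{\partial_iV_i(W)}$ is at most a constant multiple of $\sum_jW_j^{-1}$, so it is integrable. Integrating by parts in the $i$th coordinate, with no boundary terms, we obtain
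\[
 \EE\,\partial_iV_i(W)=-\EE\Bigl[V_i(W)\frac{\gamma'(W_i)}{\gamma(W_i)}\Bigr]\le4\alpha\kappa\eta .
\]
Now use the Cauchy--Schwarz inequality, the bound $\EE\norm W_\infty\le\sum_i\EE W_i=n$, and \eqref{eq:key}:
\[
 \PP(W\in\Ecal)^2
 \le\EE\norm W_\infty\cdot\EE\frac{1_{\Ecal}(W)}{\norm W_\infty}
 \le n\kappa^2\,\EE\dv V(W)
 \le4n^2\alpha\kappa^3\eta .
\]
The set $\Ecal$ does not depend on $\alpha$, so the case $\alpha=1$ follows from Fatou's lemma as $\alpha\downarrow1$.
\end{proof}

\subsection{Proof of the stability bound}

\begin{proof}[Proof of Proposition~\ref{prop:stability}]
Write $\xi=w-\one$ and $u=\vhat(w)-\one$. Since $\norm\xi\le\sqrt n/2$ and $\norm{Qu}\le2\eta$,
\[
 \xi^\top u=(P\xi)^\top u+\xi^\top Qu\le\delta\norm u+\delta^2 .
\]
The conditions \eqref{eq:foc} at the weights $\one$ and $w$ give $\one^\top u\le0$ and $\sum_iw_iu_i/(1+u_i)\ge0$. The latter is equivalent to $\sum_iw_iu_i^2/(1+u_i)\le w^\top u=\one^\top u+\xi^\top u$. As $w_i\ge1/2$ and $0<1+u_i\le1+\norm u$, it follows that
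\[
 \frac{\norm u^2}{2(1+\norm u)}+\abs{\one^\top u}\le\delta\norm u+\delta^2 .
\]
If $\norm u>4\delta$, the left side is at least $2\delta\norm u/(1+4\delta)\ge\frac43\delta\norm u$, while the right side is at most $\frac54\delta\norm u$. Therefore $\norm u\le4\delta\le1/2$, and then $\abs{\one^\top u}\le5\delta^2$. The two claims follow from the inequalities $-\log(1+s)\le-s+s^2$ and $\abs{\log(1+s)}\le2\abs s$, valid for $\abs s\le1/2$.
\end{proof}

\section{Proofs for Gaussian mixtures}\label{app:gaussian}

\subsection{Proof of the Taylor approximation}

\begin{proof}[Proof of Proposition~\ref{prop:taylor}]
On $B(0,T)$ we have $\abs{\log M_G}\le ST+S^2/2$, which is at most $\frac12\log n$ for large $n$. Let $m=\lceil4a\log n/\log\log n\rceil$, and let $\Pi$ consist of the polynomials of total degree less than $m$. Its dimension is at most $m^d\le(5a)^dr_n$. Put
\[
 p_G(y)=\int e^{-\norm\theta^2/2}\sum_{j<m}\frac{(y^\top\theta)^j}{j!}\,dG(\theta).
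\]
For large $n$ we have $eST/m\le(\log n)^{-1/3}$. Taylor's theorem and $m!\ge(m/e)^m$ then give, on $B(0,T)$,
\[
 \abs{M_G-p_G}\le e^{ST}\Bigl(\frac{eST}{m}\Bigr)^m\le n^{1/2}\,n^{-4a/3}\le n^{-a}.\qedhere
\]
\end{proof}

\subsection{Proof of uniqueness}

\begin{proof}[Proof of Proposition~\ref{prop:unique}]
We may equivalently maximize $\ell_G(x,w)=\sum_iw_i\log M_G(x_i)$. These functions of $(x,w)$ are smooth, with gradients that are locally bounded uniformly in $G$. Hence $\ell=\max_G\ell_G$ is locally Lipschitz, and it suffices to treat a point $(x,w)$ where $\ell$ is differentiable. If $G$ is a maximizer there, the nonnegative function $\ell-\ell_G$ vanishes at $(x,w)$, so $\nabla\ell_G(x,w)=\nabla\ell(x,w)$. The components of this gradient are $\log M_G(x_i)$ and $w_i\nabla M_G(x_i)/M_G(x_i)$. Writing $k_i(\theta)=e^{x_i^\top\theta-\norm\theta^2/2}$, we conclude that the integrals
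\begin{equation}\label{eq:shared}
 M_G(x_i)=\int k_i\,dG,
 \qquad
 \nabla M_G(x_i)=\int\theta\,k_i\,dG
 \qquad(i\le n)
\end{equation}
are the same for all maximizers.

Let $G_1$ and $G_2$ be maximizers. Then so is $G=(G_1+G_2)/2$. Let $\Ncal$ be the linear space of bounded Borel functions $g$ on $K$ with $\int gk_i\,dG=0$ for all $i$. Take $g\in\Ncal$ with $\abs g\le1/2$. The positive measures $(1\pm g)\,dG$ give each $k_i$ the same integral as $G$ does. Neither has mass below one, since normalizing it would then improve on $G$. Their masses add up to two, so both are probability measures, and both are maximizers. By \eqref{eq:shared}, $\int\theta gk_i\,dG=0$ for all $i$.

Thus $\Ncal$ is closed under multiplication by the coordinates of $\theta$, and hence by all polynomials. For $g\in\Ncal$, the signed measure $gk_1\,dG$ therefore annihilates every polynomial, and it is zero by Weierstrass's theorem. As $k_1>0$, we get $g=0$ $G$-almost everywhere. Finally, the density $d(G_1-G_2)/dG$ is bounded by $2$ in absolute value and belongs to $\Ncal$ by \eqref{eq:shared}. So $G_1=G_2$.
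\end{proof}

\subsection{Proof of the Hellinger bound}

\begin{proof}[Proof of Proposition~\ref{prop:hellinger}]
Let $\Gcal$ be the nonrandom set of $G\in\Pcal(K)$ that violate \eqref{eq:hellinger}. Give $\Pi$ the supremum norm over $B(0,T)$, in which every $p_G$ has norm at most $n$. By the volume bound, there are $G_1,\ldots,G_N\in\Gcal$, with $N\le(1+2n^3)^r\le n^{4r}$, such that each $p_G$ with $G\in\Gcal$ is within $n^{-2}$ of some $p_{G_j}$. For this $j$, on $B(0,T)$ we have $\abs{M_G-M_{G_j}}\le3n^{-2}$ and so $f_G/f_{G_j}\le1+3n^{-3/2}$. When all observations lie in $B(0,T)$, this gives
\[
 L_n(G)\le L_n(G_j)+3n^{-1/2}\le L_n(G_j)+1 .
\]
The conclusion can therefore fail only if $L_n(G_j)\ge L_n(G^*)-2$ for some $j$. Markov's inequality for the square root of the likelihood ratio yields
\[
 \PP\{L_n(G_j)\ge L_n(G^*)-2\}
 \le e\Bigl(\int\sqrt{f_{G_j}f_{G^*}}\Bigr)^n
 =e\bigl\{1-\tfrac12H^2(f_{G_j},f_{G^*})\bigr\}^n
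 \le e\,n^{-4r-b},
\]
where the last step uses $G_j\in\Gcal$. Summing over $j$ completes the proof.
\end{proof}

\end{document}
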